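# Rate-Distortion-Perception Tradeoff Under the Conditional-Distribution Perception Measure with Shared Randomness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Salehkalaibar, Chen, Khisti, and Yu determined the rate-distortion-perception (RDP) tradeoff of a memoryless source when perception is measured conditionally on the encoder output and no randomness is shared. This paper allows a shared seed. For finite alphabet sources, we give a single-letter characterization for every fixed seed size and for seeds of zero rate. Their coding theorem is the case of seed size one. A single bit shared over the whole block can strictly improve the asymptotic tradeoff. For Gaussian vector sources under squared error and the squared quadratic Wasserstein distance, we determine the tradeoff at every seed rate. For example, a scalar source of variance $\sigma^2$, coded at rate $R$ with seed rate $C\le\log(2e^{2R}-1)$, has minimum distortion $\sigma^2e^{-2R}(1+e^{-C})$ at zero perception loss. The converse rests on a sharp entropy power bound for conditionally independent vectors, which also gives a Shannon-type lower bound for general sources.

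## I. Introduction

The RDP tradeoff of Blau and Michaeli [1] adds to lossy source coding a constraint on a divergence between the source and reconstruction distributions. Under this *marginal* perception measure, randomness shared by the encoder and decoder is a useful resource [2]. Its effect is known for perfect realism [3], [4]. Qu et al. [5] determined it at all perception levels under squared error and the squared quadratic Wasserstein distance, and Zou et al. [6] showed that Gaussian sources are the worst case in that setting.

The *conditional* perception measure, which originates in neural compression [7], compares the two distributions given the encoder output. Salehkalaibar et al. [8, Theorem 1] characterized the resulting tradeoff without shared randomness and evaluated it for Gaussian vectors. They left open the case of shared randomness. They also asked whether the conditional and marginal tradeoffs can differ at zero perception loss. The 2026 overview of Chen and Khisti [9, Section 3.3] formulates the problem with a seed and reports a computable characterization only when the seed is absent. Conditioning on external side information, as in [10], is a different problem.

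A seed makes the problem harder because two different conditionings appear. The source and reconstruction are independent given the message *and* the seed, but their distributions are compared given the message alone.

Our contributions are the following.

- For finite alphabets, we characterize the tradeoff for every seed size $k$ (Theorem 1). The case $k=1$ is [8, Theorem 1]. We also characterize the tradeoff for seeds of zero rate (Theorem 2).
- For symmetric distortion measures at zero perception loss, one shared bit attains the marginal tradeoff without shared randomness (Corollary 1). This can be a strict gain (Example 1), which answers the question in [8].
- We prove a sharp lower bound on the mean squared distance between conditionally independent vectors (Theorem 3). It yields a Shannon-type bound at every seed rate (Theorem 4).
- We solve the Gaussian vector problem at all rates, seed rates, and perception levels (Theorem 5), and the Gaussian mixture problem at high rate (Corollary 2).

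For general sources at positive seed rates, we obtain bounds but no complete characterization.

Section II gives the model. Sections III and IV treat finite and continuous alphabets, and Section V concludes. The longer proofs are in the appendices.

*Notation:* Logarithms are natural. We write $[1:k]=\{1,\dots,k\}$, $x\wedge y=\min\{x,y\}$, $x_+=\max\{x,0\}$, and $\operatorname{mmse}(X|W)=\mathbb E\|X-\mathbb E[X|W]\|^2$. Total variation distance and relative entropy are $d_{\rm TV}$ and $\mathrm{KL}$. All random variables take values in standard Borel spaces.

## II. Problem Formulation

### A. System Model

The source $X^n=(X(1),\dots,X(n))$ is i.i.d. with law $p_X$ on $\mathcal X$. The seed $K$ is uniform on $[1:k]$ and independent of $X^n$. A code consists of an encoder $p_{M|X^nK}$, with $M$ countable, and a decoder $p_{\hat X^n|MK}$.

The distortion $\Delta$ and the cost $c$ map $\mathcal X^2$ to $[0,\infty)$, vanish exactly on the diagonal, and extend additively to sequences. As in [8], $\phi(p,p')$ is the minimum expected cost over couplings of $p$ and $p'$. The parameters of a code are

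$$R_n=\tfrac1nH(M),\qquad C_n=\tfrac1n\log k,\qquad D_n=\tfrac1n\mathbb E\,\Delta(X^n,\hat X^n),$$

$$P_n=\tfrac1n\mathbb E\,\phi\big(p_{X^n|M}(\cdot|M),\,p_{\hat X^n|M}(\cdot|M)\big).$$

Measuring the rate by the expected length of an optimal prefix code changes it by $O(1/n)$.

We consider two settings. In the *finite* setting, $|\mathcal X|<\infty$, and $\Delta_{\max},c_{\max}$ denote the maxima of $\Delta,c$. In the *quadratic* setting, $\mathcal X=\mathbb R^L$, $\mathbb E\|X\|^2<\infty$, and $\Delta(x,y)=c(x,y)=\|x-y\|^2$.

Given a code, draw $Y^n$ from $(M,\hat X^n)$ using an optimal coupling in the definition of $P_n$. Then

$$p_{MY^n}=p_{MX^n},\qquad X^n\leftrightarrow(M,K)\leftrightarrow(\hat X^n,Y^n),\qquad \mathbb E\,c(Y^n,\hat X^n)=nP_n. \tag{1}$$

Moreover,

$$I(X^n;M,K)\le nR_n,\qquad \max\{I(X^n;K|M),I(Y^n;K|M)\}\le nC_n. \tag{2}$$

### B. Rate-Distortion-Perception Function

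**Definition 1.** A sequence of codes, one for each $n$, achieves $(R,D,P)$ if the upper limits of $R_n,D_n,P_n$ are at most $R,D,P$. Let $\mathcal A_k$ be the set of triples achievable with seed size $k$ for all $n$. Let $\mathcal A(C)$ be the set achievable with $\limsup C_n\le C$. The least distortions in these sets are $D_k(R,P)$ and $D(R,P,C)$.

A diagonal argument shows that these sets are closed, jointly in $C$ for the second. Concatenating codes shows that $D(R,P,C)$ is convex. When $P=0$, the codes constructed below satisfy $p_{\hat X^n|M}=p_{X^n|M}$ exactly.

**Proposition 1.** In either setting, let $X\sim p_X$, $X\leftrightarrow(V,U)\leftrightarrow(\hat X,Y)$, and $p_{VY}=p_{VX}$. Then $(R,D,P)\in\mathcal A(C)$ whenever

$$I(X;V,U)\le R,\qquad \max\{I(X;U|V),I(Y;U|V)\}\le C,$$

$$\mathbb E\,\Delta(X,\hat X)\le D,\qquad \mathbb E\,c(Y,\hat X)\le P.$$

*Proof:* See Appendix A. The message reveals the layer $V$, and the seed conceals the layer $U$. This architecture comes from source coding for secrecy [12]. ∎

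## III. Finite Alphabet Sources

**Definition 2.** A *$k$-configuration* consists of

- a stationary Markov chain $J_0,J_1,\dots$ on $[1:k]$;
- a countable random variable $U$ independent of the chain;
- channels $\alpha_{ij}(\cdot|u)$ and $\beta_{ij}(\cdot|u)$ into $\mathcal X$ for $i,j\in[1:k]$, with $\mathbb E\,\alpha_{ij}(\cdot|U)=p_X$.

Given $U$ and the chain, draw $X\sim\alpha_{J_0J_1}(\cdot|U)$ and $\hat X\sim\beta_{J_1J_2}(\cdot|U)$ independently. Let $\mathcal R_k$ be the set of $(R,D,P)$ such that, for some $k$-configuration,

$$R\ge\max_{i,j}I(p_U,\alpha_{ij}),\qquad D\ge\mathbb E\,\Delta(X,\hat X),\qquad P\ge\mathbb E\,\phi\big(\alpha_{J_1J_2}(\cdot|U),\beta_{J_1J_2}(\cdot|U)\big).$$

Here $I(p_U,\alpha)$ is the mutual information across the channel $\alpha$ with input $U$.

**Theorem 1.** In the finite setting, for every $k\ge1$,

$$\mathcal A_k=\operatorname{conv}\mathcal R_k.$$

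It suffices to let $U$ take at most $k^2|\mathcal X|+2$ values.

*Proof:* See Appendix B. In the converse, the transitions of the chain lead from the true seed to a seed that would explain $Y^n$ if $Y^n$ were the source. ∎

*Remark 1.* For $k=1$ the constraints are $X\leftrightarrow U\leftrightarrow\hat X$, $I(X;U)\le R$, $\mathbb E\Delta(X,\hat X)\le D$, and $\mathbb E\phi(p_{X|U},p_{\hat X|U})\le P$. This region is convex [8, Proposition 2], so we recover the formula of [8, Theorem 1].

The formula simplifies as $k$ grows. Let $D_\infty(R,P)$ be the infimum of $\mathbb E\Delta(X,\hat X)$ over Markov chains $X\leftrightarrow U\leftrightarrow\hat X$, with $U$ countable, and couplings $(U,U')$, with $p_{U'}=p_U$, such that

$$I(X;U)\le R,\qquad \mathbb E\,\phi\big(p_{X|U}(\cdot|U'),\,p_{\hat X|U}(\cdot|U)\big)\le P. \tag{3}$$

Imposing $U'=U$ gives $D_1(R,P)$.

**Theorem 2.** In the finite setting,

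$$D_\infty(R,P)\le D_k(R,P)\le D_\infty(R,P)+\Delta_{\max}/k, \tag{4}$$

$$D_\infty(R+C,P)\le D(R,P,C)\le D_\infty(R,P). \tag{5}$$

In particular, $D(R,P,0)=D_\infty(R,P)$.

*Proof:* See Appendix C. ∎

Without a seed, the least distortion under the marginal constraint $p_{\hat X^n}=p_X^n$ is [3], [4]

$$D_{\rm M}(R)=\min\big\{\mathbb E\Delta(X,\hat X):X\leftrightarrow U\leftrightarrow\hat X,\ p_{\hat X}=p_X,\ I(X;U)\le R,\ I(\hat X;U)\le R\big\}.$$

**Corollary 1.** If $\Delta$ is symmetric, then $D_k(R,0)=D_{\rm M}(R)$ for every $k\ge2$.

*Proof:* At $P=0$, (3) forces $p_{\hat X|U}(\cdot|U)=p_{X|U}(\cdot|U')$. Hence $p_{\hat X}=p_X$ and $I(\hat X;U)=I(X;U)$, so $D_k(R,0)\ge D_\infty(R,0)\ge D_{\rm M}(R)$.

For the other direction, take a minimizer for $D_{\rm M}(R)$. Apply Theorem 1 with a chain alternating between $1$ and $2$, and with $\alpha_{21}=\beta_{21}=p_{X|U}$ and $\alpha_{12}=\beta_{12}=p_{\hat X|U}$. The distortion is $\frac12\mathbb E[\Delta(X,\hat X)+\Delta(\hat X,X)]=D_{\rm M}(R)$. ∎

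**Example 1.** Let $X$ be uniform on $\{0,1\}^{16}$, let $S$ and $\hat S$ be the first bits of $X$ and $\hat X$, and use the metric

$$\Delta(X,\hat X)=1+\mathbf 1\{S=\hat S\}-2\cdot\mathbf 1\{X=\hat X\}.$$

For $k=1$ and $P=0$, the variables $X,\hat X$ are i.i.d. given $U$, so $\mathbb P\{S=\hat S\}\ge\frac12$. At rate $\log2$, Fano's inequality gives $\mathbb P\{X=\hat X\}\le\frac18$. The distortion is therefore at least $\frac54$.

With one shared bit, send either $S^n$ or its complement, according to the seed. The decoder outputs a uniform sequence whose first bits are the complement of $S^n$. Given $M$, the source and reconstruction have the same law, and the distortion is $1$. Thus

$$D_{\rm M}(\log2)=D_2(\log2,0)\le1<\tfrac54\le D_1(\log2,0).$$

So the two seedless tradeoffs compared in [8, Section III] can differ at $P=0$.

*Remark 2.* There is also an outer bound for general $C$. Let $T$ be uniform on $[1:n]$, and set $U=K$ and $V=(T,M,X^{T-1},Y_{T+1}^n)$. By (1), (2), and the discrete form of Lemma 3 below, $X(T),\hat X(T),Y(T)$ satisfy the conditions of Proposition 1 with one change: $p_{VY}=p_{VX}$ is weakened to $p_Y=p_X$ and $I(Y;V)=I(X;V)$. For $C\ge H(X)$, both bounds equal the Blau–Michaeli function, attained with $V$ constant and $U=\hat X$.

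## IV. Continuous Alphabet Sources

We now work in the quadratic setting. For $X\in\mathbb R^d$, let $\mathsf N(X|W)=e^{2h(X|W)/d}/(2\pi e)$ be the conditional entropy power. Put

$$\psi(u,v)=\sqrt{(1-e^{-2u})(1-e^{-2v})}.$$

Call $(X,Y,U,W)$ *regular* if $X,Y\in\mathbb R^d$ are square-integrable, $X\leftrightarrow(U,W)\leftrightarrow Y$, and both $h(X|U,W)$ and $h(Y|U,W)$ are finite.

**Theorem 3.** Every regular tuple satisfies

$$\frac1d\,\mathbb E\|X-Y\|^2\ge2\sqrt{\mathsf N(X|W)\,\mathsf N(Y|W)}\left[1-\psi\Big(\tfrac1dI(X;U|W),\tfrac1dI(Y;U|W)\Big)\right].$$

*Proof:* See Appendix D. The Csiszár–Körner sum identity [13] gives subadditivity. We then use the rotation method for Gaussian optimality [14], with smoothing as in [15], and finish with the central limit theorem. ∎

*Remark 3.* The Gaussian variables in (14) give equality for every pair of mutual informations. The limiting case $U=Y$ is an instance of the sharp Young inequality in entropy form; see [17].

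Define

$$G(R,C)=\min_{0\le u\le R}2e^{-2(R-u)}\big(1-\psi(u,C)\big). \tag{6}$$

With $x=\sqrt{1-e^{-2u}}$ and $y=\sqrt{1-e^{-2C}}$, the objective is $2e^{-2R}(1-xy)/(1-x^2)$. Its derivative in $x$ has the sign of $2x-y(1+x^2)$. The minimizer is therefore $u=R\wedge\frac12\log\frac{1+e^C}2$, which is at most $C$, and

$$G(R,C)=\begin{cases}e^{-2R}(1+e^{-C}),&e^C\le2e^{2R}-1,\\[2pt] 2-2\psi(R,C),&\text{otherwise.}\end{cases}$$

By (6), $G$ is nonincreasing in each argument and $G(R,C)\ge e^{-2R}$. For $0\le a\le g$, let

$$F_P(a,g)=a+\big[(\sqrt{g-a}-\sqrt P)_+\big]^2.$$

This function is nondecreasing in $a$ and in $g$, because $w\mapsto[(\sqrt w-\sqrt P)_+]^2$ has slope in $[0,1]$.

**Theorem 4.** If $h(X)$ is finite, then

$$D(R,P,C)\ge F_P\Big(L\,\mathsf N(X)\,e^{-2R/L},\ L\,\mathsf N(X)\,G(R/L,C/L)\Big).$$

*Proof:* See Appendix E. ∎

**Theorem 5.** Let $X$ be Gaussian with covariance eigenvalues $\gamma_1,\dots,\gamma_L>0$. For all $R,P,C\ge0$,

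$$D(R,P,C)=\min\ F_P\Big(\sum_{\ell=1}^L\gamma_\ell e^{-2R_\ell},\ \sum_{\ell=1}^L\gamma_\ell\,G(R_\ell,C_\ell)\Big),$$

where the minimum is over $R_\ell,C_\ell\ge0$ with $\sum_\ell R_\ell\le R$ and $\sum_\ell C_\ell\le C$.

*Proof:* See Appendix F. ∎

**Corollary 2.** Let $X$ be a mixture of Gaussians with covariance matrices $\Sigma_1,\dots,\Sigma_r$. Theorem 4 holds with equality whenever

$$\tfrac12\,\mathsf N(X)\,e^{-2R/L}(1+e^{C/L})\le\min_i\lambda_{\min}(\Sigma_i).$$

*Proof:* See Appendix F. ∎

*Remark 4.* At $C=0$, the last three results reduce to Theorem 4, Corollary 3, and Corollary 2 of [8], respectively.

*Remark 5.* For a scalar Gaussian source at $P=0$, the marginal measure permits distortion $2\sigma^2(1-\psi(R,R+C))$ [4], [5]. As $R\to\infty$, this is asymptotic to $\sigma^2e^{-2R}(1+e^{-2C})$, whereas Theorem 5 gives $\sigma^2e^{-2R}(1+e^{-C})$. At high rate, the conditional measure thus needs twice the seed rate.

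*Remark 6.* The allocation in Appendix F is a reverse water-filling with two thresholds. Components above the upper threshold receive equal estimation errors and equal seed rates. Components between the thresholds are coded entirely in the concealed layer. Components below the lower threshold are not coded.

## V. Conclusion

We have extended the conditional-distribution RDP theorem to seeds of any fixed size and to seeds of zero rate. For Gaussian vectors, the extension covers every seed rate. For general finite alphabet sources with $0<C<H(X)$, a single-letter characterization remains open. Proposition 1, Theorem 2, and Remark 2 bound the tradeoff in that range.

## Appendix A: Proof of Proposition 1

We use the standard soft-covering lemma in conditional form. It follows from the one-shot bound in [11, Section VII], applied given $V^n$, and the weak law of large numbers.

**Lemma 1.** Let $\rho>I(X;U|V)$. Draw $V^n$ i.i.d. and, given $V^n$, draw $\lceil e^{n\rho}\rceil$ independent sequences $U^n(i)\sim p^n_{U|V}(\cdot|V^n)$. The expected total variation distance between the uniform mixture of the laws $p^n_{X|VU}(\cdot|V^n,U^n(i))$ and the law $p^n_{X|V}(\cdot|V^n)$ tends to zero.

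The next lemma turns an approximate joint law into a code.

**Lemma 2.** Suppose that $K$ is uniform, $\tilde X^n\leftrightarrow(M,K)\leftrightarrow(\tilde Y^n,\tilde Z^n)$, and

$$d_{\rm TV}(p_{K\tilde X^n},p_Kp_X^n)\le\delta,\qquad d_{\rm TV}(p_{M\tilde X^n},p_{M\tilde Y^n})\le\delta.$$

Then one can adjoin $X^n\sim p_X^n$, $Y^n\sim p_X^n$, and $\hat X^n\in\{\tilde Z^n,Y^n\}$ so that $(K,X^n,M,\hat X^n)$ has the law of a code, with

$$nP_n\le\mathbb E\,c(\tilde Y^n,\tilde Z^n),\qquad \mathbb P\{(X^n,\hat X^n)\ne(\tilde X^n,\tilde Z^n)\}\le3\delta.$$

*Proof:* Draw $X^n$ from $(K,\tilde X^n)$ by a maximal coupling given $K$, so that $p_{KX^n}=p_Kp_X^n$. Then $d_{\rm TV}(p_{MX^n},p_{M\tilde Y^n})\le2\delta$. Draw $Y^n$ from $(M,\tilde Y^n)$ by a maximal coupling given $M$, so that $p_{MY^n}=p_{MX^n}$.

Set $\hat X^n=\tilde Z^n$ if $Y^n=\tilde Y^n$, and $\hat X^n=Y^n$ otherwise. Then $X^n\leftrightarrow(M,K)\leftrightarrow\hat X^n$, and $c(Y^n,\hat X^n)\le c(\tilde Y^n,\tilde Z^n)$. The two couplings fail with probabilities at most $\delta$ and $2\delta$. ∎

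Fix $\epsilon>0$. Let $M_0,M_1,K$ be independent uniform indices of rates $I(X;V)+\epsilon$, $I(X;U|V)+\epsilon$, and $C+\epsilon$. Put $M=(M_0,M_1)$. Draw i.i.d. codewords $V^n(m_0)$, and draw conditionally independent codewords $U^n(m_0,m_1,j)$ from $V^n(m_0)$ through $p_{U|V}$. Pass the codewords selected by $(M,K)$ through $p_{XY\hat X|VU}$ to obtain $(\tilde X^n,\tilde Y^n,\tilde Z^n)$.

Apply Lemma 1 first to the index $m_1$ and then to $m_0$. It shows that $p_{\tilde X^n|K}$ approaches $p_X^n$. Applied to the seed index, it shows that $p_{\tilde X^n|M}$ and $p_{\tilde Y^n|M}$ both approach

$$p^n_{X|V}(\cdot|V^n(M_0))=p^n_{Y|V}(\cdot|V^n(M_0)).$$

These limits hold in expected total variation.

Averaged over the codebook, the three output sequences are jointly i.i.d. We can therefore fix codebooks for which Lemma 2 applies with $\delta\to0$, while $\frac1n\Delta(\tilde X^n,\tilde Z^n)$ and $\frac1nc(\tilde Y^n,\tilde Z^n)$ converge in $L^1$ to their single-letter means. In the quadratic setting we require the same of $\frac1n\|\tilde Z^n\|^2$.

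The exceptional event of Lemma 2 adds $o(1)$ to $D_n$. This is clear in the finite setting. In the quadratic setting, the normalized distortion is at most $\frac2n(\|X^n\|^2+\|Y^n\|^2+\|\tilde Z^n\|^2)$, which converges in $L^1$ to a constant. Let $\epsilon\to0$. ∎

## Appendix B: Proof of Theorem 1

*Cardinality and closedness.* Fix the chain. We must preserve $k^2(|\mathcal X|-1)$ output probabilities, $k^2$ conditional entropies, the distortion, and the perception loss. Each is the mean of a continuous function of the array $(\alpha_{ij}(\cdot|U),\beta_{ij}(\cdot|U))_{i,j}$. The support lemma [18, Appendix C] gives the cardinality bound.

The law of $(J_0,J_1,J_2)$ is continuous in that of $(J_0,J_1)$. Hence $\mathcal R_k$ is the sum of a compact set and $\mathbb R_+^3$, and its convex hull is closed.

*Achievability.* Fix a configuration for $(R,D,P)$ and $\epsilon>0$. Draw i.i.d. codewords $U^n(m_0)$ at rate $R+\epsilon$. Let a uniform index $M_0$, the seed $K$, and $(J_0,J_1,J_2)$ be independent. The chain is drawn once for the whole block. Set

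$$M=(M_0,\ J_1+K\bmod k).$$

Generate $\tilde X^n$ from $U^n(M_0)$ through $\alpha_{J_0J_1}$. Independently, generate $(\tilde Y^n,\tilde Z^n)$ from $U^n(M_0)$ through letterwise optimal couplings of $\alpha_{J_1J_2}$ and $\beta_{J_1J_2}$.

We check the hypotheses of Lemma 2.

- Conditioning on $(M,K)$ is the same as conditioning on $(M_0,J_1,K)$. This leaves $J_0$ and $J_2$ independent, so the Markov condition holds.
- The message is independent of the chain, and $(J_0,J_1)$ has the law of $(J_1,J_2)$. Hence $p_{M\tilde X^n}=p_{M\tilde Y^n}$.
- The sequence $\tilde X^n$ is independent of $K$. Its law approaches $p_X^n$ by Lemma 1, applied to each $\alpha_{ij}$.

The law of large numbers for the codebook and Lemma 2 give $(R+\epsilon,D,P)\in\mathcal A_k$. Thus $\mathcal R_k\subseteq\mathcal A_k$.

To obtain a convex combination, the encoder privately selects one of finitely many codes and includes the choice in $M$. This averages $R_n,D_n,P_n$, adds $O(1/n)$ to the rate, and keeps the seed size.

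*Converse.* Take a code and $Y^n$ as in (1). Draw $K'$ from $p_{K|MX^n}(\cdot|M,Y^n)$. Then

$$p_{MK'Y^n}=p_{MKX^n}. \tag{7}$$

Fix a message $m$ of positive probability. The law $\pi_m$ of $(K,K')$ given $M=m$ has equal marginals, so it defines a stationary chain. Let $U=T$ be uniform on $[1:n]$, and set

$$\alpha^m_{ij}(\cdot|t)=p_{Y(t)|MKK'}(\cdot|m,i,j),\qquad \beta^m_{ij}(\cdot|t)=p_{\hat X(t)|MKK'}(\cdot|m,i,j). \tag{8}$$

If $\pi_m(i,j)=0$, set both equal to $p_X$.

Generate $X,\hat X$ as in Definition 2. Given $T=t$ and $J_1=j$, they are independent. By (7), their laws are $p_{X(t)|MK}(\cdot|m,j)$ and $p_{\hat X(t)|MK}(\cdot|m,j)$. Their expected distortion is thus

$$D^m=\tfrac1n\mathbb E[\Delta(X^n,\hat X^n)\mid M=m].$$

The pair $(Y(t),\hat X(t))$ couples the two laws in (8), so the perception term is at most

$$P^m=\tfrac1n\mathbb E[c(Y^n,\hat X^n)\mid M=m].$$

Since $Y^n\sim p_X^n$,

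$$I(p_T,\alpha^m_{ij})\le\frac1n\sum_t\mathrm{KL}\big(\alpha^m_{ij}(\cdot|t)\|p_X\big)\le\frac1n\mathrm{KL}\big(p_{Y^n|m,i,j}\|p_X^n\big)\le\frac1n\log\frac1{p_M(m)\pi_m(i,j)}.$$

It remains to correct the output laws $\bar\alpha^m_{ij}=\frac1n\sum_t\alpha^m_{ij}(\cdot|t)$. Fix $\delta>0$. Call $(m,i,j)$ good if $\pi_m(i,j)\ge1/n$ and $\bar\alpha^m_{ij}\le(1+\delta)p_X$. Let $\epsilon_m$ be the $\pi_m$-probability of the remaining pairs.

The vector $\bar\alpha^M_{KK'}$ is a conditional expectation of the empirical distribution of $Y^n$. It therefore converges to $p_X$ in $L^1$ and vanishes off the support of $p_X$. Also, $\mathbb P\{\pi_M(K,K')<1/n\}\le k^2/n$. Hence $\mathbb E\,\epsilon_M\to0$.

For a good triple, replace $\alpha^m_{ij}(\cdot|t)$ by

$$\frac{\alpha^m_{ij}(\cdot|t)}{1+\delta}+\Big(p_X-\frac{\bar\alpha^m_{ij}}{1+\delta}\Big).$$

The output law is now $p_X$. We have mixed the channel with a constant one, so its mutual information does not increase and each row moves by at most $\delta$ in total variation. For every other triple, replace $\alpha^m_{ij}$ by $p_X$.

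In each argument, $\phi$ is $c_{\max}$-Lipschitz for total variation [8, Proposition 1]. Therefore $\mathcal R_k$ contains

$$\Big(\frac1n\log\frac n{p_M(m)},\ \ D^m+\Delta_{\max}(\delta+\epsilon_m),\ \ P^m+c_{\max}(\delta+\epsilon_m)\Big).$$

The average over $m$ lies in the closed convex set $\operatorname{conv}\mathcal R_k$. Let $n\to\infty$ and then $\delta\to0$. ∎

## Appendix C: Proof of Theorem 2

*Lower bound in (4).* By Theorem 1, a point of $\mathcal A_k$ comes from a finite mixture of configurations. Let $Q$ be the mixing index, and set

$$\bar U=(Q,U,J_0,J_1,J_2),\qquad \bar U'=(Q,U,J_1,J_2,J_3).$$

These have the same law, and $p_{X|\bar U}(\cdot|\bar U')=\alpha_{J_1J_2}(\cdot|U)$. Since $X$ is independent of $Q$ and the chain, $I(X;\bar U)\le R$. Thus $(\bar U,\bar U')$ satisfies (3).

*Upper bound in (4).* Take a feasible point of (3). Let $(U_1,\dots,U_k)$ be a stationary Markov chain whose consecutive pairs have law $p_{UU'}$, and use this vector as the auxiliary variable of a configuration. Let $J$ run cyclically through $[1:k]$. With indices modulo $k$, set

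$$\alpha_{j-1,j}=p_{X|U}(\cdot|U_j),\qquad \beta_{j,j+1}=p_{\hat X|U}(\cdot|U_j)\ \ (j<k),\qquad \beta_{k,1}=\alpha_{k,1}.$$

Unused channels are set to $p_X$. The rate is $I(X;U)$, and the perception term is at most $P$. The distortion is $\mathbb E\Delta(X,\hat X)$ unless $J_1=k$, which has probability $1/k$.

*Proof of (5).* The upper bound follows from (4), since a fixed seed has zero rate.

For the lower bound, take any code and use the uncorrected channels (8), with $\bar U=(M,T,J_0,J_1,J_2)$ and $\bar U'=(M,T,J_1,J_2,J_3)$. The tuple $(M,T,J_0,J_1,X)$ has the law of $(M,T,K,K',Y(T))$. So $X\sim p_X$, and (2) and (7) give

$$I(X;\bar U)\le\tfrac1nI(Y^n;M,K',K)\le R_n+C_n.$$

By Appendix B, the distortion is $D_n$ and the perception term is at most $P_n$. Hence, for every $j$,

$$D_n\ge D_\infty(R_n+C_n,P_n)\ge D_j(R_n+C_n,P_n)-\Delta_{\max}/j.$$

Closedness of $\mathcal A_j$ gives $D(R,P,C)\ge D_j(R+C,P)-\Delta_{\max}/j$. Apply (4) and let $j\to\infty$. ∎

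## Appendix D: Proof of Theorem 3

Write $\eta(x)=\frac12\log(2\pi ex)$. In a regular tuple, every subvector of $(X,Y)$ has finite differential entropy given $W$ or given $(U,W)$. Second moments bound these entropies from above. Subadditivity and the finiteness of $h(X,Y|U,W)$ bound them from below.

**Lemma 3.** For a regular tuple in dimension $d$, let $W_j=(W,X^{j-1},Y_{j+1}^d)$ and $S=\sum_jI(X_j;Y_{j+1}^d|W,X^{j-1})$. Each $(X_j,Y_j,U,W_j)$ is regular, and

$$\sum_jh(X_j|U,W_j)=h(X|U,W),\qquad \sum_jh(Y_j|U,W_j)=h(Y|U,W),$$

$$\sum_jh(X_j|W_j)=h(X|W)-S,\qquad \sum_jh(Y_j|W_j)=h(Y|W)-S.$$

*Proof:* Conditional independence and the chain rule give regularity and the first three identities. For the fourth, sum over $j$ the telescoping identity

$$h(X_j|W_j)-h(Y_j|W_j)=h(X^j,Y_{j+1}^d|W)-h(X^{j-1},Y_j^d|W).\qquad∎$$

Call positive numbers $(s,a,b,\xi,\kappa_1,\kappa_2)$ *admissible* if

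$$a\le s,\qquad s-b=\xi^2(s-a),\qquad \kappa_2<\kappa_1\le2a\xi,\qquad q_1q_2\ge1,$$

where $q_1=\xi-\frac{\kappa_1}{2s}$ and $q_2=\frac1\xi+\frac{\kappa_2}{2s}$. The form $Q(x,y)=q_1\|x\|^2+q_2\|y\|^2-2\langle x,y\rangle$ is then nonnegative. Define

$$\Phi(X,Y,U|W)=2a\xi\,h(X|U,W)+\frac{2b}\xi h(Y|U,W)-\kappa_1h(X|W)+\kappa_2h(Y|W)-\mathbb E\,Q(X,Y).$$

Lemma 3 gives

$$\Phi(X,Y,U|W)=\sum_j\Phi(X_j,Y_j,U|W_j)-(\kappa_1-\kappa_2)S. \tag{9}$$

We also use the equivalent expression

$$\begin{aligned}\Phi={}&(2a\xi-\kappa_1)h(X|W)+\Big(\frac{2b}\xi+\kappa_2\Big)h(Y|W)\\&-2a\xi\,I(X;U|W)-\frac{2b}\xi I(Y;U|W)-\mathbb E\,Q(X,Y).\end{aligned} \tag{10}$$

Let $U^*,Z_1,Z_2$ be independent centered Gaussians of variances $s-a$, $a$, $b$. Put $X^*=U^*+Z_1$ and $Y^*=\xi U^*+Z_2$, both of variance $s$. Let $\Phi^*$ be the value of $\Phi$ at this triple with $W$ constant, and let

$$g^*=\mathbb E(X^*-Y^*)^2=2s-2\xi(s-a)=2s\Big[1-\psi\Big(\tfrac12\log\tfrac sa,\tfrac12\log\tfrac sb\Big)\Big]. \tag{11}$$

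**Lemma 4.** For admissible parameters, every scalar regular tuple satisfies $\Phi\le\Phi^*$.

*Proof. Step 1: only the non-Gaussianity of $X$ given $W$ matters.* We show that

$$\Phi\le\Phi^*+\kappa_1\big[\eta(\operatorname{mmse}(X|W))-h(X|W)\big]. \tag{12}$$

Let $s_1,s_2$ be the MMSEs of $X,Y$ given $W$, and let $a',b'$ be their MMSEs given $(U,W)$. Subtracting the means given $W$ does not increase $\mathbb EQ$. By conditional independence and Cauchy–Schwarz, the remaining cross moment is at most $\sqrt{(s_1-a')(s_2-b')}$. So for every $\tau>0$,

$$\mathbb E\,Q(X,Y)\ge q_1s_1+q_2s_2-\tau(s_1-a')-(s_2-b')/\tau.$$

Choose $\tau=q_1+\kappa_1/(2s_1)$, so that $\tau>q_1\ge1/q_2$. By the Gaussian maximum entropy bound, $\Phi-\kappa_1[\eta(s_1)-h(X|W)]$ is at most

$$2a\xi\,\eta(a')+\frac{2b}\xi\eta(b')-\kappa_1\eta(s_1)+\kappa_2\eta(s_2)+\frac{\kappa_1}2-\tau a'-\frac{b'}\tau-\Big(q_2-\frac1\tau\Big)s_2.$$

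For fixed $\tau$, we have $s_1=\kappa_1/(2(\tau-q_1))$. The expression is largest at $a'=a\xi/\tau$, $b'=b\tau/\xi$, and $s_2=\kappa_2/(2(q_2-1/\tau))$. Its value there is a constant plus

$$f(\tau)=\Big(\frac b\xi-a\xi\Big)\log\tau+\frac{\kappa_1}2\log(\tau-q_1)-\frac{\kappa_2}2\log\Big(q_2-\frac1\tau\Big).$$

At $\tau=\xi$ we get $(a',b',s_1,s_2)=(a,b,s,s)$, and the value is $\Phi^*$. Now

$$\tau f'(\tau)=\frac b\xi-a\xi+\frac{\kappa_1\tau}{2(\tau-q_1)}-\frac{\kappa_2}{2(q_2\tau-1)}.$$

At $\tau=\xi$ this equals $\xi(s-a)-(s-b)/\xi=0$. Its derivative is

$$-\frac{\kappa_1}2\,\frac{q_1}{(\tau-q_1)^2}+\frac{\kappa_2}2\,\frac{1/q_2}{(\tau-1/q_2)^2},$$

which is negative because $\kappa_1>\kappa_2$ and $1/q_2\le q_1<\tau$. So $\xi$ maximizes $f$, and (12) follows.

*Step 2: smoothed tuples.* Fix $B,\epsilon>0$. Let $\mathcal S$ be the class of tuples with $X=X^\circ+Z$ and $Y=Y^\circ+Z'$, where

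- $Z,Z'$ are i.i.d. $\mathcal N(0,\epsilon)$ and independent of $(X^\circ,Y^\circ,U,W)$;
- $X^\circ\leftrightarrow(U,W)\leftrightarrow Y^\circ$;
- $X^\circ,Y^\circ$ are centered with variances at most $B$, and $\mathbb E(X^\circ)^4\le3B^2$.

These tuples are regular. By (12), $\bar\Phi=\sup_{\mathcal S}\Phi$ is finite.

For each $d$, choose a tuple in $\mathcal S$ with $\Phi\ge\bar\Phi-d^{-2}$ and take $d$ independent copies. Collect the copies of $U,W$ in $\mathbf U,\mathbf W$. Apply one orthogonal matrix, with first row $d^{-1/2}(1,\dots,1)$, to the copies of $X$ and to the copies of $Y$. Call the results $\mathbf X,\mathbf Y$.

The rotation preserves $\Phi$, conditional independence, and the law of the noises. It also preserves the moment conditions, since $\mathbb E(\sum_io_iX^\circ_i)^4\le3B^2$ for every unit vector $(o_i)$. Define $W_j$ and $S$ by Lemma 3. The variable $W_j$ involves neither of the $j$th noise coordinates, so $(\mathbf X_j,\mathbf Y_j,\mathbf U,W_j)\in\mathcal S$.

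The left side of (9) is at least $d\bar\Phi-1/d$, and each summand is at most $\bar\Phi$. Therefore

$$\Phi(\mathbf X_1,\mathbf Y_1,\mathbf U|W_1)\ge\bar\Phi-\frac1d,\qquad I(\mathbf X_1;\mathbf Y_2^d|\mathbf W)\le S\le\frac1{d(\kappa_1-\kappa_2)}.$$

Let $v_d=\operatorname{mmse}(X^\circ|W)$ for the chosen tuple. Then $\operatorname{mmse}(\mathbf X_1|W_1)\le\operatorname{mmse}(\mathbf X_1|\mathbf W)=v_d+\epsilon$. Applying (12) to the first coordinate gives

$$\bar\Phi\le\Phi^*+\kappa_1\big[\eta(v_d+\epsilon)-h(\mathbf X_1|\mathbf W)\big]+O(1/d). \tag{13}$$

Pass to a subsequence on which $v_d\to v$. Given $\mathbf W$, the variable

$$\Xi_d=d^{-1/2}\sum_i\big(X_i^\circ-\mathbb E[X_i^\circ|\mathbf W]\big)$$

is a sum of independent centered terms. Its conditional variance has mean $v_d$ and variance at most $3B^2/d$. The sum of the conditional fourth moments of its terms has mean at most $48B^2/d$. So, with probability tending to one, the first quantity is within $d^{-1/4}$ of $v_d$ and the second is at most $d^{-1/2}$.

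Along any sequence of values of $\mathbf W$ in these events, the conditional law of $\Xi_d$ converges weakly to $\mathcal N(0,v)$. This follows from Lyapunov's theorem if $v>0$ and from Chebyshev's inequality if $v=0$.

Mutual information is weakly lower semicontinuous [19]. Hence $h(\Xi+Z)=\eta(\epsilon)+I(\Xi;\Xi+Z)$ is lower semicontinuous in the law of $\Xi$, and it is always at least $\eta(\epsilon)$. It follows that $\liminf h(\mathbf X_1|\mathbf W)\ge\eta(v+\epsilon)$. Now (13) gives $\bar\Phi\le\Phi^*$.

*Step 3: general tuples.* Clip $X,Y$ to $[-r,r]$, center them, and add $Z,Z'$. The new tuple belongs to $\mathcal S$ for some $B$. Consider each term of (10).

The mutual informations do not increase, by data processing. As $r\to\infty$, lower semicontinuity and Fatou's lemma show that the two entropies have lower limits at least $h(X+Z|W)\ge h(X|W)$ and $h(Y+Z'|W)\ge h(Y|W)$. Their coefficients are nonnegative. The limit of the quadratic term is at most $\mathbb EQ(X,Y)+(q_1+q_2)\epsilon$.

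Thus $\Phi\le\Phi^*+(q_1+q_2)\epsilon$. Let $\epsilon\to0$. ∎

We now prove Theorem 3. Let $u,v$ be the two arguments of $\psi$. By symmetry, assume $u\le v$. Choose $u_0>u$ and $v_0>\max\{u_0,v\}$, and set

$$s=\sqrt{\mathsf N(X|W)\mathsf N(Y|W)},\qquad a=se^{-2u_0},\qquad b=se^{-2v_0},\qquad \xi=\sqrt{\tfrac{s-b}{s-a}}>1.$$

Take $\kappa_1=2s(\xi-1)$ and $\kappa_2=\kappa_1/\xi$. Then $q_1=q_2=1$ and $2a\xi-\kappa_1=2b/\xi+\kappa_2=g^*>0$, so the parameters are admissible.

By (9) and Lemma 4, $\Phi(X,Y,U|W)\le d\,\Phi^*$. Write both sides in the form (10). The entropy terms cancel, since $h(X|W)+h(Y|W)=2d\,\eta(s)$. What remains is

$$\tfrac1d\mathbb E\|X-Y\|^2\ge g^*+2a\xi(u_0-u)+\tfrac{2b}\xi(v_0-v)\ge2s\big(1-\psi(u_0,v_0)\big).$$

Let $(u_0,v_0)\to(u,v)$. ∎

## Appendix E: Proof of Theorem 4

Take a code with finite parameters and $Y^n$ as in (1). Put

$$A=\mathbb E[X^n|M,K],\qquad a_n=\tfrac1n\mathbb E\|X^n-A\|^2,\qquad g_n=\tfrac1n\mathbb E\|X^n-Y^n\|^2.$$

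The Markov chain in (1) gives $\mathbb E\|Y^n-A\|^2=n(g_n-a_n)$ and $\mathbb E\|\hat X^n-A\|^2=n(D_n-a_n)$. The triangle inequality in $L^2$ yields

$$D_n\ge F_{P_n}(a_n,g_n).$$

This step is the argument of Freirich et al. [16]. Bounding the two quantities $a_n,g_n$ separately is also the approach of [6].

The tuple $(X^n,Y^n,K,M)$ is regular in dimension $d=nL$, because $H(M,K)<\infty$. Let

$$r=\tfrac1dI(X^n;M),\qquad u=\tfrac1dI(X^n;K|M),\qquad v=\tfrac1dI(Y^n;K|M).$$

By (2), $r+u\le R_n/L$ and $v\le C_n/L$. The maximum entropy bound gives $a_n\ge L\,\mathsf N(X)e^{-2R_n/L}$. By (1), $\mathsf N(Y^n|M)=\mathsf N(X^n|M)=\mathsf N(X)e^{-2r}$. Theorem 3 and (6) then give

$$g_n\ge2L\,\mathsf N(X)e^{-2r}\big(1-\psi(u,v)\big)\ge L\,\mathsf N(X)\,G(R_n/L,C_n/L).$$

Monotonicity and continuity of $F$ and $G$ complete the proof. ∎

## Appendix F: Proofs of Theorem 5 and Corollary 2

After a translation and a rotation, the Gaussian source has independent centered components.

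### A. Achievability

Consider a component of variance $\gamma$ with allocation $(R,C)$. Let $u$ be the minimizer in (6), and put $s=\gamma e^{-2(R-u)}$, $a=se^{-2u}$, and $b=se^{-2C}$. Take independent centered Gaussians $V,U,Z,Z'$ of variances $\gamma-s$, $1$, $a$, $b$, and set

$$X=V+\sqrt{s-a}\,U+Z,\qquad Y=V+\sqrt{s-b}\,U+Z'. \tag{14}$$

Then $p_{VX}=p_{VY}$, $I(X;V,U)=R$, $I(X;U|V)=u\le C$, and $I(Y;U|V)=C$. Also, $\operatorname{mmse}(X|V,U)=\gamma e^{-2R}$ and $\mathbb E(X-Y)^2=\gamma G(R,C)$.

Use (14) independently in all components. Let $A=\mathbb E[X|V,U]$ and $w=\mathbb E\|Y-A\|^2$. As in [16], set

$$\hat X=Y+\big(1\wedge\sqrt{P/w}\big)(A-Y).$$

Then $\mathbb E\|Y-\hat X\|^2\le P$, and the distortion is $F_P(\operatorname{mmse}(X|V,U),\mathbb E\|X-Y\|^2)$. Proposition 1 proves achievability in Theorem 5.

For Corollary 2, let $s$ be the left side of its hypothesis. Let $V$ be the mixture with the same weights and means as $X$ and with covariances $\Sigma_i-sI$. Use (14) in every coordinate, with $a=\mathsf N(X)e^{-2R/L}$ and $b=se^{-2C/L}$. Since $s=\mathsf N(X|V)\le\mathsf N(X)$, the first case of the formula for $G$ applies. We have $I(X;V,U)=h(X)-L\eta(a)=R$, and the same computation attains the bound of Theorem 4.

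### B. Converse

For $L=1$ the converse is Theorem 4. In particular, $G(R,C)$ equals $D(R,0,C)$ for the standard Gaussian source, so $G$ is convex.

For general $L$, let $\mathcal G\subseteq\mathbb R_+^4$ be the set of points that dominate, in every coordinate, some sum

$$\sum_\ell\big(\gamma_\ell e^{-2R_\ell},\ \gamma_\ell G(R_\ell,C_\ell),\ R_\ell,\ C_\ell\big).$$

This set is closed and convex. Since $D_n\ge F_{P_n}(a_n,g_n)$, it suffices to show that $(a_n,g_n,R_n,C_n)\in\mathcal G$ for every code. The theorem then follows by monotonicity of $F_P$ and compactness of the set of allocations.

A point outside $\mathcal G$ is strictly separated from it by a nonnegative weight vector. Because $\mathcal G\subseteq\mathbb R_+^4$, a small perturbation makes all the weights positive. So it is enough to find, for all $\theta,\lambda,\mu>0$, an allocation such that

$$\theta a_n+g_n+\lambda R_n+\mu C_n\ge\sum_\ell\big[\theta\gamma_\ell e^{-2R_\ell}+\gamma_\ell G(R_\ell,C_\ell)+\lambda R_\ell+\mu C_\ell\big]. \tag{15}$$

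*Step 1: parameters.* Assume first that $\mu\le\mu_0:=\lambda/(2\theta+4)$. For $\xi>1$, define

$$a(\xi)=\frac\lambda{2(\theta+\xi)},\qquad b(\xi)=\frac{\mu\xi}2,\qquad s(\xi)=a+\frac{a-b}{\xi^2-1}.$$

Then $s-b=\xi^2(s-a)$. The function $(\xi-1)a(\xi)$ increases from $0$ to $\mu_0$ on $[1,2]$, so it equals $\mu$ at a unique $\xi_0\in(1,2]$. The ratio $b/a$ increases without bound and equals $\xi_0(\xi_0-1)/2\le1$ at $\xi_0$. It therefore equals $1$ at a unique $\xi_1\ge\xi_0$. On $[\xi_0,\xi_1]$, the functions $s/a$ and $s$ decrease, and $a\xi$ increases.

Put $\nu=\xi_0a(\xi_0)$, $\kappa_1=\nu$, and $\kappa_2=\nu-\mu=a(\xi_0)$. At $\xi_0$ we have $s=a\xi_0/(2(\xi_0-1))$, and hence $q_1=q_2=1$. In general, $2sq_1=2s\xi-\nu$ and $2sq_2=2\xi(s-a)+\nu$, so

$$\frac{4s^2(q_1q_2-1)}{a\xi}=\nu\Big(2-\frac\nu{a\xi}\Big)-2\mu\,\frac sa.$$

The right side vanishes at $\xi_0$ and increases on $[\xi_0,\xi_1]$. Also, $0<\kappa_2<\kappa_1\le a\xi$ there. The parameters are thus admissible throughout this interval.

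*Step 2: allocation.* A component of variance $\gamma$ receives $(R_\gamma,C_\gamma)$ as follows.

- If $\gamma\ge s(\xi_0)$, take $\xi=\xi_0$.
- If $s(\xi_1)\le\gamma<s(\xi_0)$, take the $\xi\in[\xi_0,\xi_1]$ with $s(\xi)=\gamma$.
- If $\gamma<s(\xi_1)$, set $R_\gamma=C_\gamma=0$.

In the first two cases, set $R_\gamma=\frac12\log(\gamma/a)$ and $C_\gamma=\frac12\log(s/b)$. Then $\gamma e^{-2R_\gamma}=a$, and (6) and (11) give $\gamma G(R_\gamma,C_\gamma)\le g^*$.

*Step 3: a scalar bound.* For a scalar regular tuple in which $X$ and $Y$ each have law $\mathcal N(0,\gamma)$, put

$$\Pi=\lambda I(X;U,W)+\mu I(Y;U|W)+\nu\big[I(Y;W)-I(X;W)\big].$$

Since $\lambda>\nu$, we have $\Pi\ge0$. We claim that

$$\theta\operatorname{mmse}(X|U,W)+\mathbb E(X-Y)^2+\Pi\ge\theta\gamma e^{-2R_\gamma}+\gamma G(R_\gamma,C_\gamma)+\lambda R_\gamma+\mu C_\gamma. \tag{16}$$

In the first two cases, either $q_1=q_2=1$ or $\gamma=s$. Hence $\mathbb EQ(X,Y)-\mathbb EQ(X^*,Y^*)=\mathbb E(X-Y)^2-g^*$, and Lemma 4 reads

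$$\mathbb E(X-Y)^2\ge g^*+2a\xi\big[R_\gamma-I(X;U,W)\big]+\mu\big[C_\gamma-I(Y;U|W)\big]+\nu\big[I(X;W)-I(Y;W)\big].$$

In addition,

$$\operatorname{mmse}(X|U,W)\ge\gamma e^{-2I(X;U,W)}\ge a+2a\big[R_\gamma-I(X;U,W)\big].$$

Add $\theta$ times this inequality to the previous one. Since $2a(\xi+\theta)=\lambda$, we obtain (16).

In the third case, rescale $X,Y$ to variance $\gamma'=s(\xi_1)$, which leaves $\Pi$ unchanged. As $R_{\gamma'}=C_{\gamma'}=0$ and $G(0,0)=2$, inequality (16) for $\gamma'$ gives

$$\theta\operatorname{mmse}(X|U,W)+\mathbb E(X-Y)^2+\frac\gamma{\gamma'}\,\Pi\ge(\theta+2)\gamma.$$

This implies (16), because $\Pi\ge0$ and $\gamma<\gamma'$.

*Step 4: summation.* Apply Lemma 3 to $(X^n,Y^n,K,M)$ in dimension $nL$, and apply (16) to each $(X_j,Y_j,K,W_j)$. The $X_j$ are independent, and $Y_j$ has the law of $X_j$. Lemma 3 and (2) give

$$\sum_jI(X_j;K,W_j)=I(X^n;M,K)\le nR_n,\qquad \sum_jI(Y_j;K|W_j)=I(Y^n;K|M)-S\le nC_n,$$

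$$\sum_j\big[I(Y_j;W_j)-I(X_j;W_j)\big]=0.$$

Since $W_j$ contains $M$, we also have $\sum_j\operatorname{mmse}(X_j|K,W_j)\le na_n$. Summing (16) and dividing by $n$ proves (15) for $\mu\le\mu_0$.

At $\mu=\mu_0$ we have $\xi_0=\xi_1=2$ and $s=a=b$, so every $C_\gamma$ is zero. The same allocation therefore satisfies (15) for all $\mu>\mu_0$. ∎
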